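# Rounds and bits for projection on the intersection of smooth convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n\ge2$ nodes holds a closed convex set in $\mathbb R^m$, and a central node has to find the projection of a point on their intersection to $L$ binary digits. Stošić, Xavier and Dodig proposed a Newton method for this task, which locally doubles the number of correct digits in each round of communication. We determine how far this can be improved by arbitrary randomized protocols with free local computation. The dimension $m\ge2$ is fixed, and the sets satisfy uniform interiority, transversality and smoothness bounds. For analytic boundaries, the optimal number of bits in $R$ rounds is of order
$$n+\big(n^{\theta^{R-1}/m}L\big)^{1/(1-\theta^R)},\qquad \theta=1-1/m,$$
uniformly in $n$, $L$ and $R$. Thus, for fixed $n$, the optimal $O(L)$ bits can be attained in $\log\log L/\log(1/\theta)+O(1)$ rounds, and in no fewer. If only three derivatives of the boundaries are bounded, $m\ge3$ and $n$ is fixed, then doubling is essentially optimal: polynomially many bits in $L$ require $(1-o(1))\log_2L$ rounds.

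*MSC:* 90C25, 90C53, 68Q11

*Keywords:* Projections, Newton method, Communication complexity, Lower bounds

## 1. Introduction

Consider closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$ with non-empty intersection $E$, and a point $p$. The set $E_i$ is known only to the $i$-th node of a network. A central node, which communicates with the others in rounds, wants the projection $x^*=P_E(p)$.

Stošić, Xavier and Dodig [11] solve this by a semi-smooth Newton method, in which every node returns one projection and one Jacobian per round. They show that the Newton matrix is invertible at the solution if the boundaries are smooth and their normals at $x^*$ are linearly independent. In the region of quadratic convergence, the error $2^{-L}$ is reached in $\log_2L+O(1)$ rounds. Their motivation is a sensor network in which communication is the main cost. This leads to the following question.

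**Problem 1.** Under uniform versions of the hypotheses of [11], how many rounds and how many bits are needed to find $x^*$ with error $2^{-L}$, if the nodes may send anything they like?

We solve Problem 1 in fixed dimension. For uniformly analytic boundaries, Theorem 1 gives the optimal number of bits up to a constant factor, for all $n$, $L$ and $R$. For two sets in the plane, it is of order $L^2,L^{4/3},L^{8/7},\dots$ in $1,2,3,\dots$ rounds. For fixed $n$, exponentially fewer rounds than those of a quadratically convergent method already allow $O(L)$ bits.

Theorem 2 treats boundaries with $q+1$ bounded derivatives, for $m\ge3$ and fixed $n$. If $q\ge 2$, and the budget $B$ lies between a large multiple of $L$ and $2^L$ bits, the optimal number of rounds is $\log_q(L/\log B)+O(1)$. The case $q=2$ is the usual setting for quadratic convergence. There, the order two cannot be raised uniformly with polynomially many bits.

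The bit complexity of distributed convex optimization goes back to Tsitsiklis and Luo [12]; see [2,7] for later results. For strongly convex problems in fixed dimension, the lower bounds of [2,12] are linear in $L$ and do not involve the number of rounds. The quantized Newton method of [1] uses $O(L)$ bits for fixed $m$, $n$ and conditioning, with a guarantee of $O(L)$ rounds.

The closest trade-off that we know is due to Assadi, Karpov and Zhang [3]. They show that two parties need $\Omega(N^{1/R}/R^2)$ bits to solve a planar linear program with $N$ constraints in $R$ rounds. Their hard instances are polygonal curves glued recursively from smaller instances. Such gluing is impossible for analytic boundaries, which are determined by any small piece.

We follow instead the entropy of the solution as seen by each node, an idea that comes from pointer chasing [9,10]. The new step is to resample the solution many times from the viewpoint of one node, and to interpolate at the sampled points. This shows that a short message cannot describe the boundary accurately at a typical sample.

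For $R=1$, our exponent of $L$ is the classical one for the entropy of analytic functions [8]. Related schedules and exponents occur in parallel comparison problems [13] and in optimization with batched queries [4,6]. Those results restrict the form of the queries, while here the messages are arbitrary.

## 2. Problem reformulation

We take $p=0$, and put $d=m-1$ and $\theta=1-1/m$. The symbol $\log$ denotes the binary logarithm, and $Q(c,\rho)=\{x:\|x-c\|_\infty\le\rho\}$. An *instance* is an $n$-tuple of closed convex sets that satisfies the following three conditions, with a fixed large constant $M$.

**Condition 1.** *The set $E\cap\{\|x\|\le2\}$ contains a ball of radius $1/M$.*

**Condition 2.** *Let $I\subset\{1,\dots,n\}$. For $i\in I$, let $x_i\in\partial E_i$ satisfy $\|x_i-x^*\|\le1/M$, and let $v_i\in\operatorname{span}N_{E_i}(x_i)$, where $N$ denotes the normal cone. Then*
$$\max_{i\in I}\|v_i\|\le M\Big\|\sum_{i\in I}v_i\Big\|.$$

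This is a quantitative form of Condition 1 of [11]. It implies that at most $m$ boundaries pass within distance $1/M$ of $x^*$.

**Condition 3.** *For every $i$ and $c\in[-2,2]^m$, there are coordinates $x=(y,t)\in\mathbb R^d\times\mathbb R$, obtained by a signed permutation, and a convex function $u$ on the base of $Q(c,1/M)$, such that in this cube $E_i$ is given by $t\ge u(y)$, and*
$$|\partial^\alpha u|\le M^{|\alpha|+1}\alpha!.\tag{1}$$

We call these data a *chart*, and fix one for each set and each $c$. The class $\mathcal C_\omega$ consists of the instances for which (1) holds for all $\alpha$. For an integer $q\ge1$, the class $\mathcal C_q$ requires $u\in C^{q+1}$ and (1) for $|\alpha|\le q+1$.

In each round of a deterministic *protocol*, the central node sends messages to some of the nodes, and these reply simultaneously. A reply is an arbitrary function of the node's set and of the messages it has received. It belongs to a prefix-free binary code determined by the preceding exchanges with that node. After the last round, the central node outputs a point.

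A randomized protocol is a probability distribution on deterministic ones, so randomness is shared. It *has accuracy $L$* if, on each instance of the class, its output is within $2^{-L}$ of $x^*$ with probability at least $2/3$. Its cost is the worst-case total number of bits sent. Local computation is not counted.

Below, $C$ denotes positive constants that may change from line to line. For $\mathcal C_\omega$ they depend only on $m$ and $M$. For $\mathcal C_q$ they may also depend on $n$ and $q$. They never depend on $L$, on the number of rounds, or on the number of bits.

We need two standard kinds of perturbation estimate.

**Lemma 1.** *Let $(E_i)$ and $(E_i')$ be instances with solutions $x$ and $x'$, and let $\eta,\rho\le1/(4mM)$.*

*(a) If $\operatorname{dist}(x,E_i')\le\eta$ and $\operatorname{dist}(x',E_i)\le\eta$ for all $i$, then $\|x-x'\|\le C\sqrt\eta$. This part uses only Condition 1.*

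*(b) Let $x,x'\in Q(c,\rho)$. Suppose that, for each $i$, the charts of $E_i$ and $E_i'$ at $c$ use the same coordinates, and that their functions and gradients differ by at most $\eta$ on the base of $Q(c,\rho)$. Then $\|x-x'\|\le C\eta$.*

**Proof.** (a) Let $o$ be the centre of the ball in Condition 1 for $E$. Write $x'=w_i+v_i$ with $w_i\in E_i$ and $\|v_i\|\le\eta$. The point
$$z=\frac{x'+M\eta\,o}{1+M\eta}$$
is a convex combination of $w_i$ and $o+v_i/(M\eta)$, so it lies in every $E_i$. Also $\|z-x'\|\le4M\eta$, and hence $\|x\|\le\|x'\|+4M\eta$. By symmetry, $\|z\|\le\|x\|+8M\eta$. Since $\langle x,z-x\rangle\ge0$, we get $\|z-x\|^2\le\|z\|^2-\|x\|^2\le C\eta$.

(b) In the $i$-th chart put $\varphi_i(y,t)=u_i(y)-t$, so that $\|\nabla\varphi_i\|\ge1$. The optimality conditions are
$$x+\sum_i\lambda_i\nabla\varphi_i(x)=0,\qquad\lambda_i\ge0,\quad\lambda_i\varphi_i(x)=0,\tag{2}$$
and likewise with primes. By Condition 2, at most $m$ multipliers of each instance are non-zero, and they are at most $2M$.

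Let $I=\{i:\lambda_i+\lambda_i'>0\}$. If $\lambda_i>0$, put $x_i=x$. For the other $i\in I$ we have $|\varphi_i(x')|\le\eta$, so we can choose $x_i\in\partial E_i$ within $\eta$ of $x'$. All these points are within $1/M$ of $x$. Subtracting the two equations (2) gives
$$\Big\|\sum_{i\in I}(\lambda_i-\lambda_i')\nabla\varphi_i(x_i)\Big\|\le C(\|x-x'\|+\eta).$$
By Condition 2, $|\lambda_i-\lambda_i'|\le C(\|x-x'\|+\eta)$.

On the other hand, (2) and the convexity of $\varphi_i$ give
$$\|x-x'\|^2\le\sum_{i\in I}(\lambda_i-\lambda_i')(\varphi_i(x')-\varphi_i(x))+C\eta\|x-x'\|.$$
Moreover,
$$(\lambda_i-\lambda_i')(\varphi_i'(x')-\varphi_i(x))=\lambda_i\varphi_i'(x')+\lambda_i'\varphi_i(x)\le0.$$
Therefore $\|x-x'\|^2\le C\eta(\|x-x'\|+\eta)$, which proves (b). □

## 3. An algorithm of variable order

The protocols of this section are deterministic. Call an instance of the class a *candidate* if it would have produced the replies received so far. Suppose that the solutions of any two candidates are within $2^{-l-1}$ of each other. Then the central node can name a point $c\in[-2,2]^m$, with $O(l)$ binary digits, that is within $2^{-l}$ of all of them. In this case we say that it has *precision $l$*.

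### 3.1. Analytic boundaries

Let $l_0$ be a large integer constant, and let $l_0\le l\le l'$. By (1), the Taylor polynomial of degree less than $k$ approximates a chart function on the base of $Q(c,2^{-l})$ with error at most
$$M(dM2^{-l})^k\le M2^{-lk/2}.$$
It has at most $k^d$ coefficients, and the scaled coefficients $2^{-l|\alpha|}\partial^\alpha u/\alpha!$ are bounded by $M$. Take $k=\lceil Cl'/l\rceil$ and round them to $O(l')$ digits. This describes the chart on $Q(c,2^{-l})$, including its coordinates, with error $2^{-3l'}$ in
$$C\,(l')^m/l^{m-1}\quad\text{bits}.\tag{3}$$
If two sets have the same description, their chart functions differ there by at most $\eta=2^{1-3l'}$. So each point of one set in this cube is within $\eta$ of the other set.

*First round.* Cover $[-2,2]^m$ by a fixed finite family of cubes $Q(c,2^{-l_0})$. Each node describes its set in all of them, with $l=l_0$ and $l'=l_1$. This costs $Cnl_1^m$ bits. By Lemma 1(a) it gives precision $l_1$, since $C2^{-3l_1/2}\le2^{-l_1-1}$.

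The central node now picks a candidate $(\widehat E_i)$, with solution $\hat x$, and puts
$$I=\{i:\operatorname{dist}(\hat x,\partial\widehat E_i)\le1/M\}.$$
Then $|I|\le m$. Let $i\notin I$, let $x$ be the solution of a candidate, and let $(E_j')$ be any candidate. Write $x=(y,t)$ in the $i$-th chart of a covering cube that contains $x$. The point $(y,t-\eta)$ is within $1/M$ of $\hat x$, and so it lies in $\widehat E_i$. Hence $t\ge\hat u(y)+\eta\ge u'(y)$, that is, $x\in E_i'$. Thus the hypothesis of Lemma 1(a) holds automatically for $i\notin I$ from now on.

*Round $j\ge2$.* The central node sends its current point $c$ to the nodes in $I$. They describe their sets in $Q(c,2^{-l_{j-1}})$, with $l'=l_j$. By Lemma 1(a) this gives precision $l_j$. By (3) it costs $Cl_j^m/l_{j-1}^{m-1}$ bits.

It remains to choose the precisions. Put
$$B_*=n+\big(n^{\theta^{R-1}/m}L\big)^{1/(1-\theta^R)},\tag{4}$$
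and
$$w_1=(B_*/n)^{1/m}\ge1,\qquad w_j=(2^{j-R}B_*)^{1/m}w_{j-1}^\theta\quad(2\le j\le R).$$
Since $\sum_{i\ge0}i\theta^i/m=m-1$, we have
$$w_R\ge2^{-m}B_*^{1-\theta^R}n^{-\theta^{R-1}/m}\ge2^{-m}L.$$
Let $l_j=\lceil2^ml_0\max(w_1,\dots,w_j)\rceil$, and skip a round $j\ge2$ if $l_j=l_{j-1}$. The first round costs $CB_*$ bits. A later round that is not skipped costs at most $Cw_j^m/w_{j-1}^{m-1}=C2^{j-R}B_*$ bits. Since $l_R\ge L$, we obtain accuracy $L$ with $CB_*$ bits in total.

### 3.2. Finitely many derivatives

Consider $\mathcal C_q$ and a budget $B$ with $C_0L\le B\le2^L$, where $C_0$ is large. In the first round, each node reports which cells of a grid of mesh about $B^{-1/(2m)}$ in $[-2,2]^m$ meet its set. This costs $C\sqrt B\le B/2$ bits. By Lemma 1(a), it gives a precision $l_1\ge(\log B)/C$.

Let $q\ge2$. When the precision is $l$, each node sends the Taylor polynomial of degree $q$ of its chart at the current point $c$, rounded to $O(l)$ digits. This determines the function and its gradient on the base of $Q(c,2^{-l})$ up to $C2^{-ql}$. By Lemma 1(b), the new precision is $ql-C_1$, for a constant $C_1$. We have $l_1\ge2C_1$ if $C_0$ is large, and each round multiplies $l-C_1$ by at least $q$. So precision $L$ is reached within
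$$\log_q(L/\log B)+C\tag{5}$$
rounds. By geometric growth, the rounds after the first cost $CL\le B/2$ bits together.

Let $q=1$, and assume also $B\ge L^3$. Divide the base of the current cube into $k^d$ equal cells, where $k=\lfloor B^{1/(4d)}\rfloor$. Each node sends an affine Taylor polynomial for every cell, with $O(L)$ digits. By Lemma 1(b), each round adds $\log k-C\ge\max(1,(\log B)/C)$ to the precision. Hence $CL/\log B$ rounds suffice, and those after the first cost at most $CB^{1/4}L^2\le B/2$ bits.

## 4. Main theorems

We now show that these protocols are optimal.

**Theorem 1.** *Let $m\ge2$, and let $M$ be sufficiently large in terms of $m$. For all integers $n\ge2$ and $L,R\ge1$, the least cost of a randomized $R$-round protocol with accuracy $L$ on $\mathcal C_\omega$ is*
$$\Theta\Big(n+\big(n^{\theta^{R-1}/m}L\big)^{1/(1-\theta^R)}\Big),\qquad\theta=1-\frac1m.$$
*The implied constants depend only on $m$ and $M$.*

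**Theorem 2.** *Let $m\ge3$, $n\ge2$ and $q\ge1$, and let $M$ be sufficiently large in terms of $m$ and $q$. There is $C_0$ such that, for integers $L,B$ with $1\le L$ and $C_0L\le B\le2^L$, the least number of rounds of a randomized protocol with accuracy $L$ and cost at most $B$ on $\mathcal C_q$ is*
$$\log_q\frac{L}{\log B}+O(1)\quad\text{if }q\ge2,\qquad\qquad\Theta\Big(\frac{L}{\log B}\Big)\quad\text{if }q=1\text{ and }B\ge L^3.$$
*The constants depend only on $m,n,q$ and $M$.*

The upper bounds were proved in Section 3. For the lower bounds we need two families of random sets and three lemmas.

### 4.1. Random instances

Let $\xi^1,\xi^2$ be independent sequences, each with the uniform product law $\mu$ on $[-\frac12,\frac12]^{\mathbb N}$. The set $E_i$, $i=1,2$, depends only on $\xi^i$. The other nodes hold the half-space $H=\{x_m\ge-4\}$, which does not affect the solution. We fix a sufficiently small constant $\kappa>0$, and then take $M$ large.

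*The analytic family.* Write $x=(y,t)$. Put $K=4d$, $g(y)=-\ln(1-\|y\|^2/K^2)$, and
$$f_\xi(y)=\kappa\sum_{\alpha}\xi_\alpha\Big(\frac y{2K}\Big)^\alpha,$$
where the multi-indices are listed by increasing degree. Define
$$F_1=1+y_1+g+f_{\xi^1},\qquad F_2=1-y_1+g+f_{\xi^2},$$
$$E_i=\{(y,t):\|y\|<K,\ t\ge F_i(y)\}.$$

The function $g$ is strongly convex and tends to infinity as $\|y\|\to K$. The function $f_\xi$ is holomorphic and $O(\kappa)$ on the polydisc of radius $3K/2$. Hence $E_i$ is closed and convex, its boundary is analytic, and Cauchy's estimates give Condition 3. The ball of radius $1/10$ about $(0,3/2)$ gives Condition 1.

Write $x^*=(Y,t^*)$. By Lemma 1(a), $x^*\to(0,1)$ uniformly as $\kappa\to0$. The normals near this point are close to $(\pm e_1,-1)$, which gives Condition 2. The optimality conditions read
$$Y+\lambda_1\nabla F_1(Y)+\lambda_2\nabla F_2(Y)=0,\qquad t^*=\lambda_1+\lambda_2.$$
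For small $\kappa$, they force $\lambda_1,\lambda_2\in[\frac14,\frac34]$. So both constraints are active, and
$$F_1(Y)=F_2(Y),\qquad\nabla F_1(Y)=-\frac{Y+(F_2(Y)-\lambda_1)\nabla F_2(Y)}{\lambda_1}.\tag{6}$$
For this family put $\delta=d$, $r=m$, $W=\lambda_1$ and $G_\xi=(f_\xi,\nabla f_\xi)$.

*The family in $\mathcal C_q$, for $m\ge3$.* Fix a $C^\infty$ function $\chi$, supported in $[-1,1]$, with $\chi(z)=z$ on $[-\frac12,\frac12]$. Put
$$f_\xi(z)=\kappa\xi_0\chi(z)+\kappa\sum_{j\ge1}\ \sum_{k\in\mathbb Z,\,|k|\le2^{j-1}}\xi_{j,k}\,j^{-2}2^{-j(q+1)}\chi(2^jz-k).$$
At each level $j$ the supports have bounded overlap. So $f_\xi$ is $O(\kappa)$ in $C^{q+1}$, and it is supported in $[-1,1]$. Define
$$E_i=\Big\{x:\ x_i\ge\sqrt{1+x_3^2+2f_{\xi^i}(x_3)}\Big\},\qquad i=1,2.$$
These sets are convex for small $\kappa$, and satisfy Condition 3. They contain the ball of radius $1/10$ about $(\frac54,\frac54,0,\dots,0)$. Their normals are multiples of $-e_i+O(1)e_3$, which gives Condition 2.

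The coordinate $Y=x_3^*$ minimizes $2+3z^2+2f_{\xi^1}(z)+2f_{\xi^2}(z)$. Therefore
$$f_{\xi^1}'(Y)=-3Y-f_{\xi^2}'(Y).\tag{7}$$
For this family put $\delta=r=1$ and $G_\xi=f_\xi'$. There is no variable $W$.

In both families, $Y$ is a subvector of $x^*$ that lies in $D=[-\frac12,\frac12]^\delta$. The following properties hold, and they also hold with the two nodes exchanged.

**(P1)** The map $G_\xi=\sum_\nu\xi_\nu\psi_\nu:D\to\mathbb R^r$ has $C^1$ norm at most $C$. The first $r$ functions $\psi_\nu$ form a matrix $\Psi(y)$ with constant non-zero determinant.

**(P2)** The vector $J=G_{\xi^1}(Y)$ satisfies $J=V(Y,W)$, where $V:D\times[\frac14,\frac34]^{r-\delta}\to\mathbb R^r$ depends only on $\xi^2$ and has $C^1$ norm at most $C$.

In (P1), the matrix comes from the affine terms of the first family, and from the term $\kappa\xi_0\chi$ of the second. Property (P2) is (6) or (7).

### 4.2. Auxiliary lemmas

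We denote differential entropy by $h$ and mutual information by $\mathrm I$, and use their standard properties [5]. Since $D$ has volume one, all conditional entropies of $Y$ are non-positive. The number $-h(Y\mid Z)$ measures how much $Z$ reveals about $Y$.

We use Gibbs' inequality in the following form: if $\phi\ge0$ and $\int\phi(x,z)\,dx\le A$ for every $z$, then
$$\mathbb E\log\phi(X,Z)\le-h(X\mid Z)+\log A.\tag{8}$$

The first lemma says that the second node can locate $Y$ only as well as the messages describe the first set at $Y$. Its proof is a change of variables of the kind used for the Kac–Rice formula.

**Lemma 2.** *Let $T$ be a finite-valued function of $(\xi^1,\xi^2)$ whose level sets are measurable product sets. Then*
$$-h(Y\mid\xi^2,T)\le-h(J\mid Y,T)+C.$$
*Moreover, $-h(Y\mid\xi^2)\le C$.*

**Proof.** Write $\xi^1=(X,\zeta)$, where $X$ consists of the first $r$ coordinates. By (P1), the equation $G_{\xi^1}(y)=v$ is equivalent to
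$$X=\Lambda(y,v,\zeta):=\Psi(y)^{-1}\big(v-G_{(0,\zeta)}(y)\big).$$
Let $\{T=\tau\}=\mathcal A\times\mathcal B$ have positive probability, and define
$$\pi_\tau(y,v)=\frac{\mathbb P_\zeta\{(\Lambda(y,v,\zeta),\zeta)\in\mathcal A\}}{\mu(\mathcal A)\,|\det\Psi|}.$$
For each $y$, this is a probability density in $v$.

Fix $\xi^2\in\mathcal B$ and $\zeta$. By (P2), $X=\Gamma(Y,W)$, where $\Gamma(y,w)=\Lambda(y,V(y,w),\zeta)$ is a $C^1$ map of $r$ variables with Jacobian determinant bounded by $C$. The area formula gives, for each Borel set $S$,
$$\operatorname{vol}\{X:(X,\zeta)\in\mathcal A,\ (Y,W)\in S\}\le C\int_S\mathbf 1_{\mathcal A}(\Gamma(y,w),\zeta)\,dy\,dw.$$
Average over $\zeta$ and divide by $\mu(\mathcal A)$. It follows that, given $\xi^2$ and $T=\tau$, the pair $(Y,W)$ has a density bounded by $C\pi_\tau(y,V(y,w))$.

Since $W$ lies in a set of volume at most one, we obtain
$$-h(Y\mid\xi^2,T)\le-h(Y,W\mid\xi^2,T)\le\mathbb E\log\pi_T(Y,J)+C.$$
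Now (8) gives the first assertion. If $T$ is constant, then $\pi_T\le|\det\Psi|^{-1}$, and this gives the second. □

The next lemma bounds the right-hand side in Lemma 2 by what the *first* node knows about $Y$. Let $T$ take at most $2^B$ values, and let
$$a=-h(Y\mid\xi^1,T)<\infty.$$
Given $(\xi^1,T)$, draw $Y_1,\dots,Y_N$ independently from the conditional law of $Y$. Put
$$b_k=-h(Y_k\mid Y_1,\dots,Y_{k-1}).$$
Conditioning further on $(\xi^1,T)$ shows that $0\le b_k\le a$.

Let $\omega_k$ be an almost surely finite measurable function of $Y_1,\dots,Y_k$. We call it an *interpolation bound* if, almost surely, for each coordinate vector $e\in\mathbb R^r$ there is a finitely supported real sequence $\gamma$ with
$$\|\gamma\|_1\le\omega_k,\qquad G_\gamma(Y_k)=e,\qquad G_\gamma(Y_j)=0\quad(j<k).\tag{9}$$

**Lemma 3.** *For any interpolation bounds,*
$$-h(J\mid Y,T)\le a+\frac BN+\frac1N\sum_{k=1}^N\big(r\,\mathbb E\log\omega_k-b_k\big).$$

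**Proof.** Put $\mathbf Y=(Y_k)_{k\le N}$ and $\mathbf J=(G_{\xi^1}(Y_k))_{k\le N}$. By the chain rule,
$$\mathrm I(\xi^1;\mathbf Y,T)\le B+h(\mathbf Y)-h(\mathbf Y\mid\xi^1,T)=B+\sum_k(a-b_k).\tag{10}$$

Fix a value of $\mathbf Y$, and let $S$ be the matrix of the linear map $\xi\mapsto(G_\xi(Y_k))_{k\le N}$. Let $U$ have as columns the $rN$ sequences from (9). It has finitely many non-zero rows, and $SU$ is block triangular with identity blocks on the diagonal. By the Cauchy–Binet formula,
$$1=\sum_\sigma\det S_\sigma\det U_\sigma,$$
where $\sigma$ runs over sets of $rN$ indices.

Expanding the determinants shows that $\sum_\sigma|\det U_\sigma|$ is at most the product of the $\ell_1$ norms of the columns of $U$. Hence $|\det S_\sigma|\ge\prod_k\omega_k^{-r}$ for some $\sigma$. By conditioning on the coordinates outside this $\sigma$, we see that the image of $\mu$ under $S$ has density at most $\prod_k\omega_k^r$.

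The left-hand side of (10) is the expected relative entropy of the conditional law of $\xi^1$ with respect to $\mu$. Applying $S$ to both laws cannot increase it. Therefore
$$\mathrm I(\xi^1;\mathbf Y,T)\ge-h(\mathbf J\mid\mathbf Y,T)-r\sum_k\mathbb E\log\omega_k.\tag{11}$$

Finally, each $(\xi^1,T,Y_k)$ has the law of $(\xi^1,T,Y)$. By subadditivity, $h(\mathbf J\mid\mathbf Y,T)\le Nh(J\mid Y,T)$. Together with (10) and (11), this proves the lemma. □

**Lemma 4.** *There are interpolation bounds with the following properties.*

*(a) In the analytic family, if $N=s^d$ for an integer $s\ge1$, then $\mathbb E\log\omega_k\le Cs(b_k+1)$.*

*(b) In the family in $\mathcal C_q$, $\mathbb E\log\omega_k\le qb_k+C\log(2+b_k+N)$.*

**Proof.** (a) We first prove an estimate of the classical Remez type. If $P$ has degree at most $s$ in each variable, and $p_\alpha\ne0$ is one of its coefficients, then
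$$\int_D|P|^{-1/(2s)}\le4^d|p_\alpha|^{-1/(2s)}.\tag{12}$$

In one variable, write $P=c\prod_{j=1}^s(\alpha_jy+\beta_j)$ over $\mathbb C$, with $|\alpha_j|+|\beta_j|=1$. Each coefficient of $P$ has modulus at most $|c|$. If $|\alpha_j|\le\frac12$, the $j$-th factor has modulus at least $\frac14$ on $[-\frac12,\frac12]$. Otherwise its modulus is at least $|y-y_0|/2$ for some real $y_0$. In both cases
$$\int_{-1/2}^{1/2}|\alpha_jy+\beta_j|^{-1/2}dy\le4.$$
Hölder's inequality gives (12) for $d=1$. Integrating one variable at a time gives the general case.

Since $k-1<(s+1)^d$, there is such a polynomial $P$ that vanishes at $Y_1,\dots,Y_{k-1}$ and whose largest coefficient has modulus one. Gaussian elimination chooses it as a measurable function of these points. By (8) and (12),
$$\mathbb E\log\frac1{|P(Y_k)|}\le2s(b_k+2d).\tag{13}$$

For any affine function $\ell$, the polynomial $P^2\ell$ and its gradient vanish at $Y_1,\dots,Y_{k-1}$. Its value and gradient at $Y_k$ equal $e=(v_0,v')$ if
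$$\ell(Y_k)=\frac{v_0}{P(Y_k)^2},\qquad\nabla\ell=\frac{v'}{P(Y_k)^2}-\frac{2v_0\nabla P(Y_k)}{P(Y_k)^3}.$$
Both $P$ and $\nabla P$ are bounded by $C$ on $D$. Thus $P^2\ell$ has degree at most $2ds+1$, and the sum of the moduli of its coefficients is at most $C(s+1)^{2d}|P(Y_k)|^{-3}$.

Writing $P^2\ell=f_\gamma$ multiplies this bound by at most $\kappa^{-1}(2K)^{2ds+1}$. So $\omega_k=2^{Cs}|P(Y_k)|^{-3}$ is an interpolation bound, and (13) proves (a).

(b) Let $\rho(y)\le1$ be the distance from $y\in D$ to $\{Y_1,\dots,Y_{k-1}\}$, with $\rho=1$ if $k=1$. Put $Z=\log(2/\rho(Y_k))$ and $j=\lceil Z\rceil$. These are almost surely finite because $b_k<\infty$.

There is an integer $i$ with $|i|\le2^{j-1}$ and $|2^jY_k-i|\le\frac12$. The basis function with index $(j,i)$ has derivative $\kappa j^{-2}2^{-jq}$ at $Y_k$. Its support lies within distance $\frac32\,2^{-j}<\rho(Y_k)$ of $Y_k$. Hence $\omega_k=\kappa^{-1}j^22^{jq}$ is an interpolation bound, and
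$$\log\omega_k\le qZ+2\log Z+C.\tag{14}$$

The function $1/(\rho\log^2(2/\rho))$ has integral at most $CN$ over $D$. So (8) gives
$$\mathbb E(Z-2\log Z)\le b_k+\log N+C.\tag{15}$$
Since $Z\le2(Z-2\log Z)+C$, we have $\mathbb EZ\le C(b_k+N)$. By Jensen's inequality, $\mathbb E\log Z\le C\log(2+b_k+N)$. Inserting this in (14) and (15) proves (b). □

### 4.3. Proofs of the theorems

We begin with the part common to both theorems. Take a randomized $R$-round protocol with accuracy $L$ and cost at most $B$.

Before the protocol starts, let each of the two nodes truncate its sequence $\xi^i$ and round the remaining entries to a finite grid in $[-\frac12,\frac12]$. By Lemma 1(a), this can be done so finely that the solution moves by at most $2^{-L}$. The protocol is then run on a finite family of instances, so no measurability assumption on it is needed. The variable $Y$ still refers to the unrounded instance.

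By averaging, we can fix the randomness of the protocol so that its output is within $2^{1-L}$ of $x^*$ with probability at least $1/2$ over $(\xi^1,\xi^2)$. The estimates below hold for any such choice.

Let $T_j$ be the list of replies in the first $j$ rounds. Since the codes are prefix-free, $T_j$ takes at most $2^B$ values. Each reply depends only on earlier replies and on one set, so the level sets of $T_j$ are product sets. Put
$$a_j=1+\max_{i=1,2}\big(-h(Y\mid\xi^i,T_j)\big).$$
Lemma 2 and the bound $\mathrm I(Y;T_j\mid\xi^i)\le B$ give
$$a_0\le C,\qquad1\le a_j\le B+C.\tag{16}$$

Let $L\ge2$. On success, $Y$ lies in a set of volume at most $2^{2-L}$ determined by $T_R$. Conditioning on the indicator of success gives
$$1-a_R\le h(Y\mid T_R)\le1+\tfrac12(2-L).$$
Hence, also for $L=1$,
$$L\le4a_R.\tag{17}$$

To pass from $a_j$ to $a_{j+1}$, let $T$ consist of $T_j$ and the next reply of the first node. This reply is a function of $(\xi^1,T_j)$. All the other replies of that round are functions of $(\xi^2,T_j)$. Therefore
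$$h(Y\mid\xi^1,T)=h(Y\mid\xi^1,T_j),\qquad h(Y\mid\xi^2,T)=h(Y\mid\xi^2,T_{j+1}).$$
Lemmas 2 and 3 now give
$$-h(Y\mid\xi^2,T_{j+1})\le a_j+\frac{B'}N+\frac1N\sum_{k=1}^N\big(r\,\mathbb E\log\omega_k-b_k\big)+C,\tag{18}$$
where $0\le b_k\le a_j$, and $2^{B'}$ is any bound for the number of values of $T_{j+1}$. The corresponding estimate holds with the two nodes exchanged.

**Proof of Theorem 1.** We first show that $B\ge n/3$. If all nodes hold $H$, the solution is $0$. If one of them holds $H'=\{x_m\ge5/4\}$ instead, the solution is $\frac54e_m$. No output is correct for both instances. On the first instance, at most $B$ nodes send a non-empty reply, and changing the set of any other node does not change the run. Choosing the changed node uniformly, we get $\frac23+\frac23\le1+B/n$.

Next, we choose the two nodes that receive the analytic family so that their first replies are short. We claim that (18) can be used with $B'=24B/n$ when $j=0$. This is clear for $n=2$.

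For $n\ge3$, set one node aside, and form two groups of $\lfloor(n-1)/2\rfloor\ge n/4$ other nodes. Assign the rounded sets of type $E_1$ to the first group, and those of type $E_2$ to the second. For fixed randomness, let $\beta_i$ be the length of the longest first reply of node $i$ over the sets of its type.

Give each node in the two groups a set that attains $\beta_i$. Give $H'$ to the node set aside, and $H$ to any remaining node. The solution is $\frac54e_m$, and only $\partial H'$ passes within $1/10$ of it. The intersection contains the ball of radius $1/10$ about $\frac32e_m$. So this instance lies in $\mathcal C_\omega$, and $\sum_i\beta_i\le B$.

Now choose one node uniformly from each group, give these two the random sets, and give $H$ to all other nodes. By Markov's inequality, the sum of their two numbers $\beta_i$ exceeds $24B/n$ with probability at most $1/6$. Since $\frac23-\frac16=\frac12$, we can fix the randomness and the two nodes so that this sum is at most $24B/n$ and the success probability is at least $1/2$. This proves the claim.

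By (18) and Lemma 4(a), for each integer $s\ge1$,
$$a_{j+1}\le B's^{-d}+Csa_j.$$
Here $B'=24B/n\ge8$ for $j=0$, and $B'=B$ for $j\ge1$. In both cases (16) gives $a_j\le CB'$. Taking $s=\lceil(B'/a_j)^{1/m}\rceil$, we obtain
$$a_1\le C(B/n)^{1/m},\qquad a_{j+1}\le CB^{1/m}a_j^\theta\quad(j\ge1).$$
Since $\sum_{j\ge0}\theta^j=m$, iterating this inequality produces a constant independent of $R$. By (17),
$$L\le4a_R\le CB^{1-\theta^{R-1}}(B/n)^{\theta^{R-1}/m}=CB^{1-\theta^R}n^{-\theta^{R-1}/m}.$$
As $1/(1-\theta^R)\le m$, this and $B\ge n/3$ give $B\ge B_*/C$, with $B_*$ from (4). □

**Proof of Theorem 2.** Use the family in $\mathcal C_q$, and take $N=B'=B$ in (18). Here $r=1$. By Lemma 4(b) and (16),
$$\mathbb E\log\omega_k-b_k\le(q-1)a_j+C\log B.$$
Consequently,
$$a_{j+1}\le qa_j+C\log B.$$
Thus $a_R\le Cq^R\log B$ for $q\ge2$, and $a_R\le CR\log B$ for $q=1$. By (17), we get $R\ge\log_q(L/\log B)-C$ and $R\ge L/(C\log B)$, respectively. These match the bounds of Section 3.2. □

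## 5. Applications

Theorem 1 shows that the cost is $\Omega(L)$ for any number of rounds. It also tells how many rounds are needed to reach this order.

**Corollary 3.** *Fix $m,n\ge2$, a constant $M$ as in Theorem 1, and a sufficiently large constant $A$. For $L\ge4$, the least number of rounds of a protocol with accuracy $L$ and cost at most $AL$ on $\mathcal C_\omega$ is*
$$\frac{\log\log L}{\log\frac m{m-1}}+O(1).$$

**Proof.** For fixed $n$, the optimal cost is of order $L\cdot L^{\theta^R/(1-\theta^R)}$, and $\theta^R\le\theta^R/(1-\theta^R)\le m\theta^R$. So $\theta^R\log L\le1$ is sufficient, and $\theta^R\log L=O(1)$ is necessary. □

In terms of the error $\varepsilon=2^{-L}$, this is $\Theta(\log\log\log(1/\varepsilon))$ rounds, against $\Theta(\log\log(1/\varepsilon))$ for convergence of order two.

**Example 1.** For uniformly analytic sets in the plane and in space, the optimal costs have the following orders.

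| | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|
| $m=2$ | $nL^2$ | $n+n^{1/3}L^{4/3}$ | $n+n^{1/7}L^{8/7}$ |
| $m=3$ | $nL^3$ | $n+n^{2/5}L^{9/5}$ | $n+n^{4/19}L^{27/19}$ |

**Example 2.** Consider $\mathcal C_2$ with $m\ge3$ and $n$ fixed. By Theorem 2, a protocol with polynomially many bits in $L$ needs at least $\log L-\log\log L-O(1)$ rounds. Even $2^{\sqrt L}$ bits only reduce this to $\frac12\log L+O(1)$. On $\mathcal C_1$, where only the curvature is bounded, polynomially many bits require $\Omega(L/\log L)$ rounds.

The rounded sets used in all the lower bounds have $C^\infty$ boundaries and independent normals at the solution. So they satisfy the hypotheses of Theorem 2 of [11]. The classes differ in how many derivatives are bounded uniformly.

### 5.1. Conclusions

In fixed dimension, the possible savings in communication over the method of [11] depend on the available smoothness bounds. For a fixed number of sets with three bounded derivatives and $m\ge3$, doubling the digits in each round is asymptotically optimal among all protocols with polynomially many bits. For uniformly analytic sets it is better to use a very high order in the early rounds, when each coefficient needs few digits, and to lower the order as the precision grows. No protocol improves on the resulting cost by more than a constant factor.

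These results concern communication only. We have not bounded the local work of the protocols in Section 3, or determined how the constants depend on the dimension.
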